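\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZT}{\mathcal Z_T}
\newcommand{\XT}{\mathcal X_T}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title[Global controllability of KdV: the Neumann case]{Global boundary controllability of the Korteweg--de Vries equation in small time: The Neumann case with two controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Korteweg--de Vries equation on $(0,L)$ with the Neumann data $u_{xx}(0,t)$, $u_x(L,t)$ and $u_{xx}(L,t)$. We keep $u_{xx}=0$ at one end, either one, and use the other two data as controls. We prove that any state in $L^2(0,L)$ can be steered exactly to any other, in any time $T>0$ and for any length $L$, critical or not. The proof uses the integrability of the equation. Solitons are sent towards the Neumann end, where their reflection brings the Weyl function of the Lax operator close to a multiple of that of the target. Krein's inverse theorem for strings then shows that the solution approaches the target. The problem with the single control $u_x(L,t)$ is not settled here.
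\end{abstract}

\maketitle

\section{Introduction}

The Korteweg--de Vries (KdV) equation \cite{KdV} describes long waves of small amplitude in a shallow channel. On a bounded interval it takes three boundary conditions, and what a control can achieve depends strongly on which of them are left alone.

For $u(0,t)=u(L,t)=0$ and the control $u_x(L,t)$, Rosier \cite{Rosier} proved that the linearized equation is exactly controllable if and only if $L$ avoids the set of \emph{critical lengths}
$$
\mathcal N=\Big\{\tfrac{2\pi}{\sqrt3}\sqrt{k^2+kl+l^2}\ ;\ k,l\in\mathbb N^*\Big\}.
$$
The nonlinear equation at these lengths was studied by power series expansions in \cite{CoCre,Cerpa,CeCre,CKN,NX}. Recently Zhuo and Liu \cite{ZL} used the Lax operator to show that small-time local controllability with small controls fails at every critical length. For $L\in2\pi\mathbb N^*$ they show, contrary to the statement in \cite{CoCre}, that neither a long time nor a large control restores it. In this article the Lax operator is used to construct controls, and the boundary conditions are of Neumann type.

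\subsection{Problem set}

We study the real system
\begin{equation}\label{sys}
\begin{cases}
u_t+u_x+u_{xxx}+uu_x=0,&\text{in }(0,L)\times(0,T),\\
u_{xx}(0,t)=h_1(t),\quad u_x(L,t)=h_2(t),\quad u_{xx}(L,t)=h_3(t),&\text{in }(0,T),\\
u(x,0)=u_0(x),&\text{in }(0,L).
\end{cases}
\end{equation}
Solutions and boundary data are taken in
$$
\ZT=C([0,T];L^2(0,L))\cap L^2(0,T;H^1(0,L)),\qquad
\mathcal H_T=H^{-\frac13}(0,T)\times L^2(0,T)\times H^{-\frac13}(0,T).
$$
Every constant is an equilibrium with zero boundary data. The basic results on \eqref{sys} are the following.

\begin{theorem}[Caicedo, Capistrano-Filho, Zhang \cite{CCZ}]\label{CCZ}\
\begin{enumerate}
\item[(a)] With the control $h_2$ alone, the linearization at $0$ is exactly controllable if and only if $L\notin\mathcal N\cup\pi\mathbb N^*$. In that case \eqref{sys} is locally exactly controllable near $0$.
\item[(b)] With any two of the three controls, \eqref{sys} is locally exactly controllable near $0$ for all $L,T>0$.
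\item[(c)] With all three controls, any two states of $L^2(0,L)$ can be joined in a time that depends on their size.
\end{enumerate}
\end{theorem}

Capistrano-Filho and da Silva \cite{CS} observed that a length which is critical for one constant is not critical for the nearby constants. They proposed to apply Coron's return method \cite{Coron} along these constants, and they state local controllability with $h_2$ alone at the critical lengths (see Remark \ref{gap}). Their Question $\mathcal C$ is posed more broadly, for arbitrary states in a prescribed time. It leads to the following problem.

\medskip
\noindent\textbf{Question $\mathcal A$:} \emph{Given $L,T>0$ and $u_0,u_T\in L^2(0,L)$ of any size, can \eqref{sys} be driven from $u_0$ to $u_T$ in time $T$ while an end of the interval keeps the condition $u_{xx}=0$?}
\medskip

The closest global result in small time that we know of is due to Chapouly \cite{Chapouly}. It uses Dirichlet-type boundary controls together with a force that acts uniformly on the whole interval. Question $\mathcal A$ allows no such force. A Neumann end also gives no energy estimate: for $v=1+u$,
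$$
\frac{d}{dt}\int_0^Lv^2\,dx=\Big[v_x^2-2vv_{xx}-\tfrac23v^3\Big]_0^L,
$$
and the condition $v_{xx}=0$ leaves the cubic term free.

\subsection{Main results}

The answer to Question $\mathcal A$ is affirmative for either end.

\begin{theorem}\label{main}
Let $L,T>0$ and $u_0,u_T\in L^2(0,L)$. In each of the two cases
$$
\text{\rm(i) } h_3=0,\qquad\qquad\text{\rm(ii) } h_1=0,
$$
the other two components of $(h_1,h_2,h_3)\in\mathcal H_T$ can be chosen so that \eqref{sys} has a mild solution $u\in\ZT$ with $u(\cdot,T)=u_T$.
\end{theorem}

For these two pairs of controls, this removes the smallness assumption from Theorem \ref{CCZ}(b). It also removes one control and the large time from Theorem \ref{CCZ}(c). Adding a constant to $u$ gives the same result with $(1+c)u_x$ in place of $u_x$, for every $c\in\R$.

Both homogeneous conditions of \cite{CS} can be kept if a force is allowed on an arbitrarily short interval.

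\begin{corollary}\label{cor}
Let $L,T>0$, $u_0,u_T\in L^2(0,L)$, and let $I\subset(0,L)$ be a nonempty open interval. There are a force $f\in L^2(0,T;H^{-1}(0,L))$ supported in $I$ and a distributional solution $u\in\ZT$ of $u_t+u_x+u_{xxx}+uu_x=f$ that joins $u_0$ to $u_T$, with $u_{xx}(0,\cdot)=u_{xx}(L,\cdot)=0$ and $u_x(L,\cdot)\in L^2(0,T)$.
\end{corollary}

\begin{remark}\label{gap}
The argument of \cite{CS} needs the linear control operators at the constants $\eps$ to stay bounded as $\eps\to0$. At a critical length a weak limit would then control the linearization at $0$, which Theorem \ref{CCZ}(a) excludes. We therefore take the question from \cite{CS}, but use none of its results.
\end{remark}

\subsection{Heuristic and paper's outline}

The two cases are exchanged by reversing space and time, so consider (i). Put $q(x,t)=-\frac16(1+u(x+L,t))$. Since the left end is controlled, we may use any solution of
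\begin{equation}\label{kdv}
q_t-6qq_x+q_{xxx}=0\quad\text{for }x<0,\qquad q_{xx}(0,t)=0.
\end{equation}
Let $m(\lambda,t)$ be the Weyl function of $-\partial_x^2+q$ at $x=0$. Its zeros are the Neumann eigenvalues. It obeys
$$
m_t=2q_xm+(2q+4\lambda)(q-\lambda-m^2),
$$
with $q$ and $q_x$ taken at $x=0$. At $\lambda=m=0$ the right side is $2q^2\ge0$, so eigenvalues cross $0$ only upwards. This suggests that the low spectrum of the target should be supplied from below, by solitons.

As in \cite{CS}, we pass through other constants. Here they are large, and they are imposed only at the boundary: we hold $q(0,t)=a$ and $q_{xx}(0,t)=0$. There are two phases.

In the first phase $a=-2\eps^{-2}$. In units of $\eps^{-2}$, the boundary couples the energies at which $(\lambda+1)^2(2-\lambda)$ takes the same value, for instance $-\sqrt3$, $0$ and $\sqrt3$. A fast soliton of energy near $-\sqrt3$ therefore leaves behind an eigenvalue near $0$. With finitely many solitons we make $m$ nearly proportional to the Weyl function of the target, in time $\eps/4$.

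The state is now very far from the target in $L^2$. In the second phase $a$ is independent of $\eps$. We show that this flow forgets the constant of proportionality and everything that happens at very high energy, so that the solution approaches the target. Local controllability along trajectories then removes the errors.

Several ingredients are borrowed. The integrability of the conditions $q=a$, $q_{xx}=b$ is due to Adler, G\"urel, G\"urses, Habibullin and Shabat \cite{AGGH,AHS}; see also \cite{FL}. Ignatyev \cite{Ign} studied them through the Weyl function and a spectral problem in the time variable. On the whole line, the evolution of $m$ and the continuity of the KdV flow with respect to $m$ were studied by Rybkin \cite{Ry1,Ry2}, and Proposition \ref{relax} is a boundary counterpart of that continuity. The use of local smoothing after a Miura transformation goes back to Tsutsumi \cite{Ts}.

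Section \ref{s2} contains the well-posedness theory on the interval and on the half-line. Section \ref{s3} gives two auxiliary results, the two phases, and the proofs of the main results. Section \ref{s4} lists what remains open.

\section{Overview of the well-posedness theory}\label{s2}

\subsection{The interval}

\begin{proposition}[{\cite[Proposition 2.5]{CCZ}}]\label{lin}
For $v_0\in L^2(0,L)$, $\mathbf h\in\mathcal H_T$ and $f\in L^1(0,T;L^2(0,L))$, the equation $v_t+v_{xxx}=f$ with $v(\cdot,0)=v_0$ and the boundary conditions of \eqref{sys} has a unique mild solution, and
$$
\|v\|_{\ZT}+\sum_{j=0}^2\|\partial_x^jv\|_{L^\infty_x(0,L;H^{(1-j)/3}(0,T))}\le C\big(\|v_0\|_{L^2}+\|\mathbf h\|_{\mathcal H_T}+\|f\|_{L^1L^2}\big).
$$
\end{proposition}

Let $\XT$ be the Banach space of all these solutions, normed by their data. We use four standard consequences.
\begin{enumerate}
\item[(X1)] Smooth compactly supported data give smooth solutions, so $C^\infty([0,L]\times[0,T])$ is dense in $\XT$. By the estimate above, the reflection $v(x,t)\mapsto v(L-x,T-t)$ is then an isomorphism of $\XT$. It exchanges the two traces of $v_{xx}$ and preserves the KdV equation.
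\item[(X2)] The embedding $\XT\subset L^2((0,L)\times(0,T))$ is compact, by the Aubin--Lions lemma.
\item[(X3)] Solutions on consecutive time intervals that agree at the junction can be concatenated, since extension by zero is bounded on $H^{-1/3}$.
\item[(X4)] We have $\|(vw)_x\|_{L^1L^2}\le C(T^{1/4}+T^{1/2})\|v\|_{\ZT}\|w\|_{\ZT}$. Hence Proposition \ref{lin} also holds for $v_t+v_{xxx}+(bv)_x=f$ with $b\in\ZT$, and \eqref{sys} is well posed locally in time.
\end{enumerate}

\begin{definition}
A \emph{trajectory} is a solution $u\in\XT$ of $u_t+u_x+u_{xxx}+uu_x=0$ with $u_{xx}(L,\cdot)=0$. We write $u_0\xrightarrow{T}u_1$ if some trajectory has $u(\cdot,0)=u_0$ and $u(\cdot,T)=u_1$.
\end{definition}

\subsection{The half-line}

A \emph{potential} is a real bounded function $q\in L^2(\R_-)$ that tends to $0$ at $-\infty$. For $\lambda\in\mathbb C\setminus[0,\infty)$, let $\psi$ be a nonzero square integrable solution of $-\psi''+q\psi=\lambda\psi$, and set
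$$
m_q(\lambda)=\psi'(0)/\psi(0).
$$
This Weyl function is meromorphic, with simple real poles. Let $e(q)\le0$ be the bottom of the spectrum of $-\partial_x^2+q$ with the Neumann condition at $0$. We recall some classical facts \cite{Mar,Teschl}.
\begin{enumerate}
\item[(W1)] For $a<0$, we have $e(q)>a$ if and only if $m_q$ is finite and positive on $(-\infty,a]$. For $\lambda<e(q)$,
\begin{equation}\label{var}
m_q(\lambda)=\min_{g\in H^1,\ g(0)=1}\int_{-\infty}^0g_x^2+(q-\lambda)g^2\,dx,\qquad
\frac1{m_q(\lambda)}=\int\frac{d\Sigma(\mu)}{\mu-\lambda},
\end{equation}
where $\Sigma$ is a positive measure on $[e(q),\infty)$. In particular $m_q$ decreases there, and $e(q)$ and $m_q(\lambda)$ depend continuously on $q\in L^2$.
\item[(W2)] Let $k=\sqrt{-\lambda}$ and $|\arg k|\le\pi/4$. Then $|m_q-k|\le C\|q\|_\infty/|k|$ whenever $|k|^2\ge C\|q\|_\infty$. As $k\to\infty$, uniformly for $q$ bounded in $W^{4,\infty}$,
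\begin{equation}\label{wkb}
m_q=k+\frac{q(0)}{2k}-\frac{q'(0)}{4k^2}+\frac{q''(0)-q(0)^2}{8k^3}+O(k^{-4}).
\end{equation}
\end{enumerate}

For $a<0$, let $\mathcal P_a$ be the set of smooth potentials that decay exponentially with all their derivatives, equal $a$ near $x=0$, and satisfy $e(q)>a$. By (W1), every potential with $e(q)>a$ is an $L^2$ limit of elements of $\mathcal P_a$.

\begin{proposition}\label{flow}
Let $a<0$ and $q_0\in\mathcal P_a$. There is a solution $q\in C^\infty([0,\infty);H^\infty(\R_-))$ of \eqref{kdv} with $q(\cdot,0)=q_0$ and $q(0,t)=a$. It has the form $q=a+r_x+r^2$, where $r$ is smooth, bounded on bounded time intervals, and solves
\begin{equation}\label{mkdv}
r_t+r_{xxx}=6(a+r^2)r_x,\qquad r(0,t)=r_x(0,t)=0.
\end{equation}
With constants independent of $q_0$, for $\ell>0$ and $0<t<t'$,
\begin{equation}\label{univ}
\int_{-\ell}^0r(x,t)^2dx\le C\Big(\frac{\ell^2}t+\frac1\ell+|a|\ell\Big),\qquad
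\int_t^{t'}\!\!\int_{-\ell}^0r_x^2\le C(a,\ell,t,t').
\end{equation}
Finally, put $h(t)=q_x(0,t)$. For $\lambda\notin[a,\infty)$ the Weyl function of $q(\cdot,t)$ satisfies
\begin{equation}\label{ric}
m_t=2hm+(2a+4\lambda)(a-\lambda-m^2).
\end{equation}
\end{proposition}

We call $q$ the \emph{$a$-flow} of $q_0$.

\begin{proof}
If $r$ solves \eqref{mkdv}, then $q=a+r_x+r^2$ solves the KdV equation by Miura's identity. At $x=0$ we have $q=a$ and $q_{xx}=r_{xxx}=-r_t=0$. So it suffices to construct $r$.

Let $K=\sqrt{-a}$, and let $g$ solve $-g''+q_0g=ag$ with $g(0)=1$, $g'(0)=0$. Since $e(q_0)>a$, the function $g$ is positive and grows like $e^{-Kx}$. Thus $r_0=g'/g$ vanishes near $0$, $r_0+K$ decays exponentially with all derivatives, and $q_0=a+r_0'+r_0^2$.

\smallskip
\noindent\emph{Step 1: local existence.} Fix a smooth $\bar r$ equal to $0$ near $0$ and to $-K$ for $x\le-1$. On $(-\ell,0)$, cut off $r_0$ so that it equals $-K$ near $-\ell$, and impose $r(-\ell,t)=-K$. All compatibility conditions hold, and the usual contraction argument based on Kato smoothing \cite{Rosier,BSZ} gives a smooth local solution.

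For $j\ge1$, the function $w=\partial_t^jr$ satisfies $w(-\ell)=w(0)=w_x(0)=0$ and
$$
w_t+w_{xxx}=6((a+r^2)w)_x+\partial_xF_j.
$$
Here $F_1=0$, and $F_j$ is a polynomial in $r,\dots,\partial_t^{j-1}r$. Therefore, in $L^2$ norms,
\begin{equation}\label{high}
\tfrac d{dt}\|w\|^2\le12\|rr_x\|_\infty\|w\|^2+2\|\partial_xF_j\|\,\|w\|.
\end{equation}
By the equation and interpolation, $N=\|r-\bar r\|^2+\|r_t\|^2$ controls $\|r-\bar r\|_{H^3}$. So \eqref{high} with $j=1$ and the energy estimate for $r-\bar r$ bound $N'$ by a polynomial in $N$, uniformly in $\ell$. For $j\ge2$, once the lower time derivatives are bounded, the equation and interpolation give $\|\partial_xF_j\|\le C(1+\|w\|)$, and \eqref{high} bounds $w$.

Letting $\ell\to\infty$, we obtain a smooth solution with $r+K\in H^\infty(\R_-)$. It continues as long as $\|r+K\|_{H^2}$ stays bounded, since this bounds $\|rr_x\|_\infty$.

\smallskip
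\noindent\emph{Step 2: the bounds \eqref{univ}.} For $\theta\in C^3$ vanishing near $-\infty$, integration by parts gives
\begin{equation}\label{kato}
\frac d{dt}\int\theta r^2+3\int\theta'(r_x^2+r^4)=\int(\theta'''-6a\theta')r^2.
\end{equation}
Take $\theta=(1+x/2\ell)_+^6$ and $J=\int\theta r^2$. Then $\int(\theta''')^2/\theta'=C\ell^{-4}$ and $J^2\le C\ell^2\int\theta'r^4$. Young's inequality yields
\begin{equation}\label{ode}
J'+c\,\ell^{-2}J^2+\int\theta'(r_x^2+r^4)\le C(\ell^{-4}+a^2),
\end{equation}
which implies \eqref{univ}.

\smallskip
\noindent\emph{Step 3: global existence.} In this step the constants depend on $q_0$ and on a bounded time interval. Let $\rho=r+K$, and let $\chi$ be a cutoff equal to $1$ for $x\le-2$ and to $0$ for $x\ge-1$. Then
$$
\frac d{dt}\int\chi\rho^2\le C\int_{-2}^{-1}(1+r_x^2+r^4).
$$
Together with \eqref{ode}, integrated from $t=0$, this bounds $\|\rho\|$. Since $q=\rho_x-2K\rho+\rho^2$, one integration by parts gives $\|q\|^2\le C(1+\|q\|_{H^1})$. Hence $\int|q|^3\le C(1+\|q\|_{H^1})^{7/4}$. On the other hand,
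$$
\frac d{dt}\int\big(\tfrac12q_x^2+q^3\big)=\Big[q_xq_t+\tfrac12(3q^2-q_{xx})^2\Big]_{x=0}=\tfrac92a^4.
$$
So $q$ is bounded in $H^1$, and then $\rho$ is bounded in $H^2$.

\smallskip
\noindent\emph{Step 4: the Weyl function.} For $g\in H^1(\R_-)$,
\begin{equation}\label{form}
\int g_x^2+(q-a)g^2=\int(g_x-rg)^2,
\end{equation}
so $e(q(\cdot,t))\ge a$. Normalize $\psi(0,t)=1$. The Wronskian identity $m(t')-m(t)=\int(q(t')-q(t))\psi(t)\psi(t')$ gives $m_t=\int q_t\psi^2$. A direct computation shows that
$$
q_t\psi^2=\partial_x\Big[\big((2q+4\lambda)(q-\lambda)-q_{xx}\big)\psi^2+2q_x\psi\psi_x-(2q+4\lambda)\psi_x^2\Big],
$$
and \eqref{ric} follows.
\end{proof}

For a function $q$ on $\R_-$, put $U[q](x)=-1-6q(x-L)$ for $0<x<L$. If $q$ is an $a$-flow, then $U[q]$ is a trajectory.

\section{Global boundary controllability}\label{s3}

\subsection{Two auxiliary results}

The first result is local controllability along every trajectory.

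\begin{proposition}\label{open}
For each $T>0$, the set of pairs $(u_0,u_1)$ with $u_0\xrightarrow{T}u_1$ is open in $L^2(0,L)^2$.
\end{proposition}

\begin{proof}
Let $\mathcal X^0=\{v\in\XT;\ v_{xx}(L,\cdot)=0\}$. The map
$$
u\mapsto\big(u_t+u_x+u_{xxx}+uu_x,\ u(\cdot,0),\ u(\cdot,T)\big)
$$
is $C^1$ from $\mathcal X^0$ to $L^1L^2\times L^2\times L^2$. By Graves' theorem \cite{Graves}, it suffices to show that its derivative at a trajectory $u$ is onto. Put $b=1+u$ and $\mathcal Lv=v_t+v_{xxx}+(bv)_x$. By (X4), we must show that
$$
V=\{v(\cdot,T);\ v\in\mathcal X^0,\ \mathcal Lv=0,\ v(\cdot,0)=0\}
$$
is all of $L^2$. Let $z_f$ denote the solution of $\mathcal Lz=f$ with zero initial and boundary data.

\smallskip
\noindent\emph{Step 1: $V$ is closed.} Given $w_T\in L^2$, properties (X1) and (X4) provide $w\in\mathcal X^0$ with $\mathcal Lw=0$ and $w(\cdot,T)=w_T$, depending linearly and continuously on $w_T$. The function $(tw-z_w)/T$ shows that $w_T-z_w(\cdot,T)/T\in V$. By (X2), the map $w_T\mapsto z_w(\cdot,T)$ is compact. So $V$ contains a closed subspace of finite codimension, and is closed.

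\smallskip
\noindent\emph{Step 2: the adjoint state.} Let $\varphi_T\perp V$. The functional $f\mapsto\langle z_f(\cdot,T),\varphi_T\rangle$ on $L^1L^2$ is represented by some $\varphi\in L^\infty(0,T;L^2)$. Therefore
\begin{equation}\label{dual}
\iint\varphi\,\mathcal Lv=\langle v(\cdot,T),\varphi_T\rangle\qquad\text{for all }v\in\mathcal X^0\text{ with }v(\cdot,0)=0.
\end{equation}
It remains to prove that $\varphi=0$, for then \eqref{dual} gives $\varphi_T=0$.

Extend $\varphi$ by zero to $x<0$. Since $v$ is unconstrained at $x=0$, \eqref{dual} gives
$$
\varphi_t+\varphi_{xxx}=b_x\varphi-(b\varphi)_x\in L^2H^{-1}\qquad\text{in }(-\infty,L)\times(0,T).
$$
Mollify in $x$, and multiply by the mollified function times $\theta=(\ell-x)_+^4$, where $\ell<L$. This bounds $\iint|\theta'|\varphi_x^2$ by $C+C(\iint|\theta'|\varphi_x^2)^{1/2}$, uniformly in the mollification. Hence $\varphi\in L^2H^1_{\rm loc}(-\infty,L)$. The primitive $\Phi=\int_0^x\varphi$ vanishes for $x<0$, lies in $L^2H^2_{\rm loc}$, and satisfies
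\begin{equation}\label{prim}
\Phi_t+\Phi_{xxx}=-\int_0^xb\,\Phi_{xx}.
\end{equation}

\smallskip
\noindent\emph{Step 3: unique continuation.} We use a Carleman estimate of the type in \cite{SS}, derived by Treves' commutator argument \cite{Treves}. Fix $t_0\in(0,T)$ and put $\phi=\frac12(2L-x)^2-N(t-t_0)^2$. Take $N$ so large that $\phi<L^2/2$ on $[0,L]\times\{0,T\}$.

The operator $D=e^{s\phi}\partial_xe^{-s\phi}=\partial_x+s(2L-x)$ satisfies $[D^*,D]=2s$. For $v\in C_c^\infty((-1,L)\times(0,T))$,
$$
\|v_t+D^3v\|^2-\|v_t-D^{*3}v\|^2=\|D^3v\|^2-\|D^{*3}v\|^2\ge6s\|D^2v\|^2.
$$
The inequality follows by expanding in Hermite functions, since $(j+1)(j+2)(j+3)-j(j-1)(j-2)\ge3(j+1)(j+2)$. We also have $\|D^2v\|\ge s^2L^2\|v\|$, which absorbs the term $s\phi_tv$. Thus, for large $s$,
$$
\sqrt s\,\|e^{s\phi}w_{xx}\|\le\|e^{s\phi}(w_t+w_{xxx})\|.
$$
By mollification this holds for all $w\in L^2H^2$ with $w_t+w_{xxx}\in L^2$ and compact support in $(-1,L)\times(0,T)$.

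Let $\mu>L^2/2$ and $\Omega=\{\phi>\mu\}$. Apply the estimate to $w=\chi(\phi)\Phi$, where $\chi=0$ near $(-\infty,L^2/2]$ and $\chi=1$ on $[\mu,\infty)$. Since $\phi$ decreases in $x$ and $b\in L^\infty L^2$, equation \eqref{prim} gives
$$
\sqrt s\,\|e^{s\phi}\Phi_{xx}\|_{L^2(\Omega)}\le C\|e^{s\phi}\Phi_{xx}\|_{L^2(\Omega)}+Ce^{s\mu}.
$$
Letting $s\to\infty$, we find $\varphi_x=0$ in $\Omega$. As $t_0$ and $\mu$ vary, these sets cover $[0,L)\times(0,T)$. Hence $\varphi=0$.
\end{proof}

The second result will be used both in space and in time. A \emph{weight} is a function $\omega>0$ on $[0,\infty)$ such that $\omega$ and $1/\omega$ lie in $L^1_{\rm loc}[0,\infty)$.

\begin{lemma}\label{string}
Let $\omega$ be a weight and $z>0$. The equation
\begin{equation}\label{str}
y'=\omega y^2-z/\omega
\end{equation}
has exactly one solution that is positive on $[0,\infty)$. Its initial value $Y_\omega(z)$ is continuous in $z$, and:
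\begin{enumerate}
\item[(a)] if $\omega_n\to\omega$ and $1/\omega_n\to1/\omega$ in $L^1_{\rm loc}[0,\infty)$, then $Y_{\omega_n}(z)\to Y_\omega(z)$;
\item[(b)] the function $Y_\omega$ determines $\omega$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y_1<y_2$ be positive solutions on $[0,S)$, and put $d=\log(y_2/y_1)$. Then
$$
d'=(y_2-y_1)\Big(\omega+\frac z{\omega y_1y_2}\Big)\ge4\sqrt z\,\sinh\frac d2.
$$
So $e^{-2\sqrt z\,s}\tanh(d(s)/4)$ increases, and
\begin{equation}\label{contr}
\tanh(d(s)/4)\le e^{-2\sqrt z\,(S-s)}.
\end{equation}
This proves uniqueness. The solution $y_S$ that blows up at $S$ is positive on $[0,S)$. By \eqref{contr} it converges to a positive solution as $S\to\infty$.

For (a), fix $S$. For large $n$, the solution of the $n$-th equation with initial value $Y_\omega(z)$ is positive on $[0,S]$. Compare it with the positive solution by \eqref{contr}, and let $S\to\infty$.

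For (b) we use Krein's theorem \cite{KK,KW}. Let $M$ be a nondecreasing function on $[0,l)$. Let $\phi_1,\phi_2$ solve $d\phi_\xi=z\phi\,dM$ with Cauchy data $(1,0)$ and $(0,1)$. The theorem says that $\lim_{\xi\to l}\phi_2/\phi_1$ is an analytic function of $z>0$ which determines $l$ and $dM$.

Take $\xi(s)=\int_0^s\omega$ and $M(\xi(s))=\int_0^s1/\omega$. Then \eqref{str} is the equation for $-\phi_\xi/\phi$, and $y_S(0)=(\phi_1/\phi_2)(\xi(S))$. So Krein's function is $1/Y_\omega$, and $Y_\omega$ determines $M$. Finally, $s=\int_0^{\xi(s)}\sqrt{M'}$ determines $\xi(s)$, and hence $\omega$.
\end{proof}

\subsection{Construction of the trajectories}

The first phase prescribes the Weyl function, up to a factor, whatever the initial state.

\begin{proposition}\label{mirror}
Let $q_0\in C_c^\infty(-\infty,0)$ and $\alpha<e(q_0)$. Let
\begin{equation}\label{rat}
R(\lambda)=\Big(\sum_{j=1}^n\frac{w_j}{\mu_j-\lambda}\Big)^{-1},\qquad w_j>0,\quad\mu_1>\dots>\mu_n>\alpha.
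\end{equation}
For small $\eps>0$ there are potentials $q_0^\eps\in\mathcal P_{-2/\eps^2}$, with $q_0^\eps\to q_0$ in $L^2(-L,0)$, that have the following property. If $Q^\eps$ is the $(-2/\eps^2)$-flow of $q_0^\eps$ at time $\eps/4$, then $e(Q^\eps)>\alpha$, and for some constant $C_R>0$,
$$
\eps^{-1}m_{Q^\eps}(\lambda)\longrightarrow C_R\,R(\lambda)\qquad\text{for every }\lambda\le\alpha.
$$
\end{proposition}

\begin{proof}
Replace $q(x,t)$ by $\eps^2q(\eps x,\eps^3t)$. This replaces $m(\lambda)$ by $\eps\,m(\lambda/\eps^2)$. Now $a=-2$, the given state is $q^\flat(x)=\eps^2q_0(\eps x)$, the interval is $(-L/\eps,0)$, and the final time is $\tau/4$ with
$$
\tau=\eps^{-2}.
$$
A quantity is called \emph{negligible} if it is $O(\eps^N)$ for every $N$. The constants $c,C>0$ do not depend on $\eps$. In this proof $H^2$ and $H^\infty$ denote Hardy spaces.

\smallskip
\noindent\emph{Step 1: the spectral variable.} Put
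$$
\zeta=Z(\lambda)=-(\lambda+1)\sqrt{2-\lambda}.
$$
We have $Z'<0$ on $(-\infty,1)$, $Z(-2)=2$ and $Z(0)=-\sqrt2$. The inverse is given by $\zeta=2\cos\vartheta$, $\lambda=-2\cos(2\vartheta/3)$, with $|\Re\vartheta|<\pi$. It is holomorphic off $(-\infty,-2]$ and maps nonreal points to nonreal points. From now on $\lambda$ is this function of $\zeta$, and $k=\sqrt{-\lambda}$. If $\Re\zeta\ge-1$, then $\Re k^2\ge1/3$ and $|k|\asymp(1+|\zeta|)^{1/3}$.

To a potential with Weyl function $m$ we attach
$$
P(\zeta)=(1-\lambda)m(\lambda),\qquad W(\zeta)=\frac{P(\zeta)-P(-\zeta)}{2\zeta}.
$$
The function $P$ is meromorphic for $\Re\zeta>-\sqrt2$, with real poles.

For the zero potential $P=k(1+k^2)$, so $W=1+O(|\zeta|^{-2/3})$ in the strip $|\Re\zeta|\le1$. On the positive imaginary axis $0<\arg k^2<\pi/3$, and hence $0<\arg P<\pi/2$. Also $P'(0)>0$. Thus $W>0$ on the imaginary axis. We fix $\sigma\in(0,\frac1{10})$ so that
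\begin{equation}\label{strip}
\Re W\ge c\ \text{ for }|\Re\zeta|\le4\sigma,\qquad\|W-1\|_{L^2(\Re\zeta=-4\sigma)}\le C.
\end{equation}
By (W2), the function $W^\flat$ attached to $q^\flat$ also satisfies \eqref{strip} for small $\eps$. Whenever \eqref{strip} holds, define
$$
D(\zeta)=\exp\Big(\frac1{2\pi i}\int_{-4\sigma-i\infty}^{-4\sigma+i\infty}\frac{\log W(w)}{w-\zeta}\,dw\Big).
$$
Then $D^{\pm1}-1$ is bounded in $H^2\cap H^\infty(\Re\zeta>-3\sigma)$, and $D$ is positive on the real axis. Since $W$ is even, $D(\zeta)D(-\zeta)W(\zeta)=1$ in the open strip.

\smallskip
\noindent\emph{Step 2: the desired outcome.} The function $R$ is a positive multiple of $\prod_{1}^n(\mu_j-\lambda)/\prod_2^n(\mu_j'-\lambda)$, where $\mu_{j-1}>\mu_j'>\mu_j$. Put
$$
y_j=Z(\eps^2\mu_j),\qquad z_1=-\tfrac74,\qquad z_j=Z(\eps^2\mu_j')\quad(j\ge2),\qquad\zeta_*=Z(\eps^2\alpha).
$$
Then $-2<z_1<y_1<\dots<z_n<y_n<\zeta_*<0$, with gaps at least $c\eps^2$. All these points except $z_1$ equal $-\sqrt2+O(\eps^2)$, and $\zeta_*>-\sqrt2$. Define
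$$
p^\sharp(\zeta)=(\zeta+2)\prod_{j=1}^n\frac{\zeta-y_j}{\zeta-z_j}=\zeta+b_0+\sum_{j=1}^n\frac{b_j}{z_j-\zeta}.
$$
By interlacing, $b_1,\dots,b_n>0$. Moreover $b_1\to\frac14(\frac74-\sqrt2)$, and $b_j\asymp\eps^4$ for $j\ge2$. The function
$$
\frac{p^\sharp(\zeta)-p^\sharp(-\zeta)}{2\zeta}=1+\sum_{j=1}^n\frac{b_j}{z_j^2-\zeta^2}
$$
has $n$ positive zeros $\zeta_j$, with $|z_n|<\zeta_n<\dots<|z_1|<\zeta_1$. Its sign changes show that $\zeta_j-|z_j|\asymp\eps^4$ for $j\ge2$. Also $\zeta_1^2=z_1^2+b_1+o(1)\le4-c$. Set
$$
E_1^\sharp=\prod_{j=1}^n\frac{\zeta-z_j}{\zeta+\zeta_j},\qquad E_2^\sharp=\prod_{j=1}^n\frac{\zeta-y_j}{\zeta+\zeta_j}=\frac{p^\sharp E_1^\sharp}{\zeta+2}.
$$
By interlacing again, the residue of $E_1^\sharp$ at $-\zeta_j$ equals $-\gamma_jE_1^\sharp(\zeta_j)$ with $\gamma_j>0$. The separation of the points gives $\eps^C\le\gamma_j\le\eps^{-C}$. Since $p^\sharp(-\zeta_j)=p^\sharp(\zeta_j)$, partial fractions give, for $i=1,2$,
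\begin{equation}\label{model}
E_i^\sharp=1-K_iE_i^\sharp,\qquad K_iF=\sum_{j=1}^n\frac{\gamma_{ij}F(\zeta_j)}{\zeta+\zeta_j},\qquad
\gamma_{1j}=\gamma_j,\quad\gamma_{2j}=\frac{2+\zeta_j}{2-\zeta_j}\gamma_j.
\end{equation}
The functions $(\zeta+\zeta_j)^{-1}$ are reproducing kernels of $H^2(\Re\zeta>0)$. So $K_1$ and $K_2$ are nonnegative operators on that space.

\smallskip
\noindent\emph{Step 3: the initial state.} Let $\lambda_j=Z^{-1}(\zeta_j)\in(-2+c,-1)$. We add to $q^\flat$ solitons with these energies. Let $s_j$ solve $-s''+q^\flat s=\lambda_js$ with $s(0)=0$, $s'(0)=1$. By the Gelfand--Levitan formula \cite{Mar,GT}, for any $c_j>0$ the potential
$$
q^\natural=q^\flat-2\partial_x^2\log\det\Big(\delta_{ij}+c_i\int_x^0s_is_j\Big)
\quad\text{has Weyl function}\quad m_{q^\flat}+\sum_{j=1}^n\frac{c_j}{\lambda-\lambda_j}.
$$
It decays exponentially with all derivatives. Indeed, each $s_j$ grows exponentially at $-\infty$, and the leading coefficient of the determinant is a nonzero multiple of a Cauchy determinant.

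The function $P^\natural$ has residue $-d_j$ at $\zeta_j$, where $d_j=(1-\lambda_j)|Z'(\lambda_j)|c_j$. We choose $c_j$ so that
$$
\frac{2\zeta_je^{-2\zeta_j\tau}}{d_j\,(f^\flat)'(\zeta_j)^2}=\gamma_j,\qquad\text{where }f^\flat=D^\flat\prod_{j=1}^n\frac{\zeta-\zeta_j}{\zeta+\zeta_j}.
$$
Since $\zeta_j>1.4$, this gives $c_j\le e^{-2\tau}$ for small $\eps$. There are three consequences.
\begin{itemize}
\item On $(-L/\eps,0)$ we have $|s_j|+|s_j'|\le Ce^{2L/\eps}$, so $q^\natural-q^\flat$ is negligible there.
\item The difference $W^\natural-W^\flat$ is negligible in the norms of \eqref{strip}. Hence so is $D^\natural(\zeta_j)-D^\flat(\zeta_j)$.
\item The difference $P^\natural-P^\flat$ is negligible on $[\zeta_*,-\zeta_*]\cup[2,\infty)$. By (W1), $P^\flat$ is positive and increasing on $[\zeta_*,\infty)$. Hence $e(q^\natural)>-2$, and $W^\natural\ge c$ on $[\zeta_*,-\sigma]$.
\end{itemize}

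Next replace $q^\natural$ by $q^\natural-\chi(x/\delta)(2+q^\natural)$, where $\chi$ is a cutoff equal to $1$ near $0$. Let $\delta\to0$ with $\eps$ fixed. The potentials stay bounded, and the Cauchy data of the Weyl solutions converge locally uniformly in $\lambda$. So the poles and residues of $P$ converge. By (W2), $W$ converges in the norms of \eqref{strip}.

Taking $\delta$ small enough, we obtain our initial state in $\mathcal P_{-2}$. It differs negligibly from $q^\flat$ in $L^2(-L/\eps,0)$. Its functions $P,W,D$ satisfy \eqref{strip}, $P(2)\ge1$, and $W\ge c$ on $[\zeta_*,-\sigma]$. In $\Re\zeta\ge\zeta_*$ the function $P$ has exactly $n$ poles $\zeta_j'$, with residues $-d_j'$. If we put
\begin{equation}\label{gam}
f=D\prod_{j=1}^n\frac{\zeta-\zeta_j'}{\zeta+\zeta_j'},\qquad\gamma_j'=\frac{2\zeta_j'e^{-2\zeta_j'\tau}}{d_j'f'(\zeta_j')^2},
\end{equation}
then $\zeta_j'-\zeta_j$ and $\gamma_j'-\gamma_j$ are negligible. The identity $f(\zeta)f(-\zeta)W(\zeta)=1$ holds in the open strip, and we use it to define $f$ on the rest of $[\zeta_*,-\sigma]$.

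\smallskip
\noindent\emph{Step 4: a Marchenko equation in time.} Let $p(\zeta,s)=(1-\lambda)m(\lambda,s/4)$ along the $(-2)$-flow of this state, and let $\eta(s)=h(s/4)/4$. Since $(1-\lambda)^2(\lambda+2)=4-\zeta^2$, equation \eqref{ric} becomes
$$
p_s=2\eta p+p^2+4-\zeta^2.
$$
Thus $p=\Psi_2/\Psi_1$ as meromorphic functions of $\zeta$, where
$$
\partial_s\Psi_1=-\eta\Psi_1-\Psi_2,\qquad\partial_s\Psi_2=\eta\Psi_2-(\zeta^2-4)\Psi_1,\qquad\Psi|_{s=0}=(1,P).
$$
From now on $\Psi$ is evaluated at $s=\tau$. Write $\Psi=A+PB$, where $A$ and $B$ are the solutions with data $(1,0)$ and $(0,1)$. They are even entire functions of $\zeta$, and $A_2(2)=0$. Define
$$
E_1=e^{\zeta\tau}f\Psi_1,\qquad E_2=\frac{e^{\zeta\tau}f\Psi_2}{\zeta+2}.
$$
They are holomorphic for $\Re\zeta>-4\sigma$, because the zeros of $f$ cancel the poles of $P$.

Both boundary conditions enter at this point. By \eqref{wkb}, uniformly for $0\le s\le\tau$,
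$$
p+\eta=k^3-\frac3{2k}+O(k^{-2})=\zeta+O(|\zeta|^{-2/3}).
$$
For large $\zeta$ we have $\Psi_1=\exp(-\int_0^\tau(p+\eta)\,ds)$. It follows that $E_i-1\in H^2(\Re\zeta>-3\sigma)$. No uniformity in $\eps$ is claimed or needed in this paragraph, or in \eqref{asym} below.

Multiplying $\Psi(\zeta)-\Psi(-\zeta)=2\zeta WB$ by $e^{\zeta\tau}f$, we obtain
\begin{equation}\label{jump}
E_i(\zeta)=e^{2\zeta\tau}S_i(\zeta)E_i(-\zeta)+G_i(\zeta)
\end{equation}
in the open strip and on $[\zeta_*,-\sigma]$. Here
$$
S_1=\frac1{W(\zeta)f(-\zeta)^2},\quad S_2=\frac{2-\zeta}{2+\zeta}S_1,\quad
G_1=\frac{2\zeta e^{\zeta\tau}B_1}{f(-\zeta)},\quad G_2=\frac{2\zeta e^{\zeta\tau}B_2}{(\zeta+2)f(-\zeta)}.
$$
Put $\iota_1=1$ and $\iota_2=-1$. The first component of the system solves $\partial_s^2\Psi_1=(\zeta^2-4+\eta^2-\eta')\Psi_1$. The usual Volterra estimates therefore give
\begin{equation}\label{asym}
f(-\zeta)G_i(\zeta)=1-\iota_ie^{2\zeta\tau}+O(1/|\zeta|)\qquad\text{as }\zeta\to\infty,\ \Re\zeta\le0.
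\end{equation}

In the left half-plane, $G_i$ has at most simple poles. They lie at the points $-\zeta_j'$ and, for $i=2$, also at $-2$. We have
$$
(f\Psi)(\zeta_j')=-d_j'f'(\zeta_j')B(\zeta_j'),\qquad\Psi_2(2)=P(2)B_2(2).
$$
Since $B$ is even, the sum $N_i$ of the principal parts of $G_i$ is
$$
N_1=-\sum_j\frac{\gamma_j'E_1(\zeta_j')}{\zeta+\zeta_j'},\qquad
N_2=-\sum_j\frac{2+\zeta_j'}{2-\zeta_j'}\,\frac{\gamma_j'E_2(\zeta_j')}{\zeta+\zeta_j'}-\frac{16e^{-4\tau}}{f(2)^2P(2)}\,\frac{E_2(2)}{\zeta+2}.
$$

Let $\kappa\in\{\sigma,3\sigma\}$. On the line $\Re\zeta=-\kappa$, rewrite \eqref{jump} as
$$
(E_i-1-N_i)-(G_i-1+\iota_ie^{2\zeta\tau}-N_i)=e^{2\zeta\tau}\big(S_i(\zeta)E_i(-\zeta)-\iota_i\big).
$$
The first bracket lies in $H^2(\Re\zeta>-\kappa)$. By \eqref{asym}, the second lies in $H^2(\Re\zeta<-\kappa)$. They are therefore orthogonal on the line. On this line $S_i-\iota_i$ is bounded in $L^2\cap L^\infty$, uniformly in $\eps$. Writing $\|\cdot\|$ for the norm of $H^2(\Re\zeta>0)$, we conclude that
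\begin{equation}\label{hardy}
\|E_i-1-N_i\|_{H^2(\Re\zeta>-\kappa)}+\|G_i-1+\iota_ie^{2\zeta\tau}-N_i\|_{H^2(\Re\zeta<-\kappa)}\le Ce^{-2\sigma\tau}\big(1+\|E_i-1\|\big).
\end{equation}

\smallskip
\noindent\emph{Step 5: conclusion.} By the choice made in \eqref{gam}, $\|N_i+K_iE_i\|$ is at most a negligible multiple of $1+\|E_i-1\|$. By \eqref{model} and \eqref{hardy}, the same is then true of $\|(1+K_i)(E_i-E_i^\sharp)\|$. Since $K_i\ge0$ and $\|E_i^\sharp-1\|\le C$, it follows that $\|E_i-E_i^\sharp\|$ is negligible.

The poles of $N_i$ and $E_i^\sharp$ lie at distance at least $c\eps^2$ from $[\zeta_*,2]$. So $1+N_i-E_i^\sharp$ is uniformly negligible on this interval. We claim that $E_i-E_i^\sharp$ is too. On $[-2\sigma,2]$ this follows from the first term of \eqref{hardy} with $\kappa=3\sigma$. On $[\zeta_*,-2\sigma]$, the second term with $\kappa=\sigma$ shows that $G_i-E_i^\sharp$ is negligible. There $W\ge c$ and $|f(-\zeta)|\ge c\eps^{2n}$, so $E_i-G_i$ is negligible by \eqref{jump}. This proves the claim.

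Since $E_i^\sharp\ge c\eps^{2n}$ on $[\zeta_*,2]$, we obtain
$$
p(\zeta,\tau)=(\zeta+2)\frac{E_2}{E_1}=(1+o(1))\,p^\sharp(\zeta)\qquad\text{uniformly on }[\zeta_*,2].
$$
Thus the final Weyl function is finite and positive on $[-2,\eps^2\alpha]$. It is also finite and positive on $(-\infty,-2)$, by \eqref{form}. After undoing the scaling, (W1) gives $e(Q^\eps)>\alpha$. Finally, for fixed $\lambda\le\alpha$, the definition of $y_j$ and $z_j$ gives $\eps^{-2}p^\sharp(Z(\eps^2\lambda))\to C_RR(\lambda)$. This is the stated limit.
\end{proof}

The second phase turns this spectral information into convergence in $L^2$. No bound on the size of the initial potentials, or on the factors $\Gamma_n$, is assumed.

\begin{proposition}\label{relax}
Let $a<0$, and let $q_0^n,q_0^*\in\mathcal P_a$ have $a$-flows $q^n,q^*$. Suppose that there are $\Gamma_n>0$ with
$$
m_{q_0^n}(\lambda)/\Gamma_n\longrightarrow m_{q_0^*}(\lambda)\qquad\text{for all }\lambda<a.
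$$
Then, along a subsequence, $q^n(\cdot,t)\to q^*(\cdot,t)$ in $L^2(-L,0)$ for almost every $t>0$.
\end{proposition}

\begin{proof}
Let $r^n,r^*$ be the solutions of \eqref{mkdv}, and let $m^n,m^*$ be the Weyl functions.

\smallskip
\noindent\emph{Step 1: the string in space.} For $r\in L^2_{\rm loc}(-\infty,0]$ define the weight
$$
\omega[r](s)=\exp\Big(2\int_{-s}^0r\,dx\Big).
$$
Let $q=a+r_x+r^2$ be a state of an $a$-flow. Let $\lambda<a$, $\kappa=\sqrt{a-\lambda}$, and let $\psi$ be the Weyl solution. Then
$$
\psi(\psi_x-r\psi)=\int_{-\infty}^x(\psi_x-r\psi)^2+\kappa^2\psi^2>0.
$$
A direct computation shows that $(\psi_x/\psi-r)(-s)/\omega[r](s)$ solves \eqref{str} with $z=\kappa^2$. Since it is positive and $r(0)=0$,
\begin{equation}\label{mY}
m_q(\lambda)=Y_{\omega[r]}(a-\lambda).
\end{equation}
In \eqref{var} and \eqref{form}, substitute $g(-s)=\tilde g(s)\,\omega[r](s)^{-1/2}$. We find that $m_q(\lambda)$ is the minimum of $\int_0^\infty(\tilde g_s^2+\kappa^2\tilde g^2)/\omega[r]$ under $\tilde g(0)=1$. With $\beta=\int_{-\ell}^0|r|$, this gives
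$$
e^{-2\beta}\kappa\tanh(\kappa\ell)\le m_q(\lambda)\le e^{2\beta}\kappa\coth(\kappa\ell).
$$
At time $t$ take $\ell=t^{1/3}$. Then $\beta$ is bounded by \eqref{univ}, and so, uniformly in $n$,
\begin{equation}\label{dom}
m^n(\lambda,t)+1/m^n(\lambda,t)\le C(a,\lambda,t')\,t^{-1/3}\qquad\text{for }0<t\le t'.
\end{equation}
The point is that this bound is integrable at $t=0$.

\smallskip
\noindent\emph{Step 2: compactness.} By \eqref{univ}, on compact subsets of $(-\infty,0]\times(0,\infty)$ the sequence $r^n$ is bounded in $L^\infty L^2\cap L^2H^1$, and hence in $L^6$. By the equation, $r^n_t$ is bounded in $L^2H^{-2}$. Along a subsequence, $r^n$ therefore converges in $L^4_{\rm loc}$ to some $r$, and $r^n(t)\to r(t)$ in $L^2_{\rm loc}(-\infty,0]$ for almost every $t$. For these $t$, \eqref{mY} and Lemma \ref{string}(a) give
$$
m^n(\lambda,t)\longrightarrow m(\lambda,t):=Y_{\omega[r(t)]}(a-\lambda).
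$$

\smallskip
\noindent\emph{Step 3: the string in time.} For $\lambda<a$ put
$$
z=(2a+4\lambda)^2(a-\lambda),\quad p^n=-(2a+4\lambda)m^n,\quad\omega_n(t)=\Gamma_ne^{2\int_0^th^n},\quad y^n=p^n/\omega_n,
$$
where $h^n=q^n_x(0,\cdot)$. As $\lambda$ varies, $z$ covers $(0,\infty)$. Define $p^*,\omega_*,y^*$ in the same way, with factor $1$. By \eqref{ric}, $y^n$ is the positive solution of \eqref{str} for the weight $\omega_n$. Equivalently,
$$
y^n(t)=y^n(0)\exp\int_0^t\Big(p^n-\frac z{p^n}\Big).
$$
By hypothesis $y^n(0)\to y^*(0)$. By \eqref{dom} and dominated convergence, $y^n$ converges locally uniformly on $[0,\infty)$ to a positive function $y$.

Fix one value of $\lambda$. Then $\omega_n=p^n/y^n$ converges to a weight $\omega$, and by \eqref{dom} both $\omega_n$ and $1/\omega_n$ converge in $L^1_{\rm loc}[0,\infty)$. Hence, for every $\lambda<a$, the limit $y$ is the positive solution of \eqref{str} for $\omega$. In particular $Y_\omega(z)=y^*(0)=Y_{\omega_*}(z)$ for all $z>0$.

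Lemma \ref{string}(b) gives $\omega=\omega_*$. Then $y=y^*$, and so $m(\lambda,t)=m^*(\lambda,t)$ for almost every $t$. Using rational $\lambda$ and continuity, we may take the exceptional set independent of $\lambda$. A second application of Lemma \ref{string}(b), now to \eqref{mY}, gives $r=r^*$.

\smallskip
\noindent\emph{Step 4: strong convergence.} Take $\theta=(x+2L)_+^4$ in \eqref{kato}, and integrate against a nonnegative $\chi\in C_c^\infty(0,\infty)$. Both $r^n$ and $r^*$ satisfy the resulting identity, and $r^n\to r^*$ in $L^4_{\rm loc}$. Therefore
$$
\iint\chi\theta'(r^n_x)^2\longrightarrow\iint\chi\theta'(r^*_x)^2.
$$
Together with weak convergence, this shows that $r_x^n\to r_x^*$ in $L^2((-L,0)\times(t,t'))$ whenever $0<t<t'$. So $q^n\to q^*$ in the same spaces, and a further subsequence converges for almost every time.
\end{proof}

\subsection{Controllability for every length and time}

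\begin{proof}[Proof of Theorem \ref{main}]
We first claim that for all $u_0,u_1\in L^2(0,L)$ and $T>0$ there is $T'\le T$ with $u_0\xrightarrow{T'}u_1$.

By (X4) and (X1), for some $t_0\le T/4$ there are a trajectory of duration $t_0$ that starts at $u_0$ and one that ends at $u_1$. By Proposition \ref{open}, there are open balls $\mathcal B_0,\mathcal B_1\subset L^2(0,L)$ such that
$$
u_0\xrightarrow{t_0}v\quad\text{for all }v\in\mathcal B_0,\qquad v\xrightarrow{t_0}u_1\quad\text{for all }v\in\mathcal B_1.
$$
Choose $q_0,q_1\in C_c^\infty(-L,0)$ with $U[q_0]\in\mathcal B_0$ and $U[q_1]\in\mathcal B_1$. Fix $\alpha<\min\{e(q_0),e(q_1)\}$. Approximating $q_1$, choose $q_0^*\in\mathcal P_\alpha$ with $U[q_0^*]\in\mathcal B_1$. Its $\alpha$-flow satisfies $U[q^*(\cdot,t)]\in\mathcal B_1$ for $0\le t\le t_1$, with some $t_1\in(0,T/4]$.

Approximate the measure $\Sigma$ of $q_0^*$ in \eqref{var} by finite sums of point masses in $[e(q_0^*),\infty)$. This gives functions $R_n$ of the form \eqref{rat} that converge to $m_{q_0^*}$ on $(-\infty,\alpha)$. Apply Proposition \ref{mirror} to $q_0$ and $R_n$, with $\eps_n\le T$ so small that $U[q_0^{\eps_n}]\in\mathcal B_0$. By a diagonal choice of $\eps_n$ we obtain potentials $Q^n$ and numbers $\Gamma_n>0$ such that
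\begin{equation}\label{diag}
u_0\xrightarrow{\,t_0+\eps_n/4\,}U[Q^n],\qquad e(Q^n)>\alpha,\qquad m_{Q^n}(\lambda)/\Gamma_n\to m_{q_0^*}(\lambda)
\end{equation}
for every rational $\lambda<\alpha$.

Now replace each $Q^n$ by an element $q_0^n\in\mathcal P_\alpha$ that is very close to it in $L^2(\R_-)$. By Proposition \ref{open} and (W1), this can be done so that \eqref{diag} still holds. The Weyl functions are monotone, so the convergence extends to all $\lambda<\alpha$.

Proposition \ref{relax} then provides $t\in(0,t_1)$ and $n$ with $U[q^n(\cdot,t)]\in\mathcal B_1$. Hence
$$
u_0\xrightarrow{\,t_0+\eps_n/4\,}U[q_0^n]\xrightarrow{\ t\ }U[q^n(\cdot,t)]\xrightarrow{\ t_0\ }u_1,
$$
and the total time is at most $T$. By (X3), the claim follows.

To prove (i), use the claim to go from $u_0$ to $0$ and from $0$ to $u_T$, each in time at most $T/2$. Spend the remaining time at the equilibrium $0$. To prove (ii), apply (i) with initial state $u_T(L-\cdot)$ and final state $u_0(L-\cdot)$, and reflect the solution by (X1).
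\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $u^1$ and $u^2$ be the solutions given by cases (i) and (ii). Let $\chi$ be smooth, equal to $0$ to the left and to $1$ to the right of a compact subinterval of $I$. Put $u=\chi u^1+(1-\chi)u^2$. It joins $u_0$ to $u_T$, and equals $u^2$ near $x=0$ and $u^1$ near $x=L$.

The resulting force is supported in $I$. It consists of derivatives of $u^1-u^2$ of order at most two, with smooth coefficients, and of quadratic terms in $L^2(0,T;L^1(0,L))$. So it belongs to $L^2(0,T;H^{-1}(0,L))$.
\end{proof}

\section{Conclusion and open issues}\label{s4}

With $u_{xx}=0$ at one end and the other two Neumann data as controls, the KdV equation has no critical length, no minimal time and no restriction on the size of the states.

\subsection{One control \emph{versus} two}

Theorem \ref{main} falls short of Question $\mathcal C$ of \cite{CS}, in which $h_1=h_3=0$. In case (i) the left control has two tasks: it lets the solitons in, and it lets the large waves produced at the right end out. With a single control, a homogeneous Neumann end would have to do both, and we do not know whether it can.

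The pair $(h_1,h_3)$, with $u_x(L,t)=0$, is not covered either. Both of our phases need the freedom of $u_x$ to keep $u$ and $u_{xx}$ constant at the boundary.

\subsection{Control cost}

The first phase is quantitative. Propositions \ref{open} and \ref{relax} rely on compactness, so the proof gives no bound on the controls in terms of $T$ and the data. It would be interesting to estimate this cost, and to find how many solitons are needed as $T\to0$.

\begin{thebibliography}{99}

\bibitem{AGGH} V. Adler, B. G\"urel, M. G\"urses and I. Habibullin, \emph{Boundary conditions for integrable equations}, J. Phys. A 30 (1997), 3505--3513.

\bibitem{AHS} V. Adler, I. Habibullin and A. Shabat, \emph{Boundary value problem for the KdV equation on a half-line}, Theoret. Math. Phys. 110 (1997), 78--90.

\bibitem{BSZ} J. L. Bona, S.-M. Sun and B.-Y. Zhang, \emph{A nonhomogeneous boundary-value problem for the Korteweg--de Vries equation posed on a finite domain}, Comm. Partial Differential Equations 28 (2003), 1391--1436.

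\bibitem{CCZ} M. Caicedo, R. A. Capistrano-Filho and B.-Y. Zhang, \emph{Neumann boundary controllability of the Korteweg--de Vries equation on a bounded domain}, SIAM J. Control Optim. 55 (2017), 3503--3532. Statements are quoted from arXiv:1508.07525.

\bibitem{CS} R. A. Capistrano-Filho and J. S. da Silva, \emph{Boundary controllability of the Korteweg--de Vries equation: The Neumann case}, arXiv:2310.04977.

\bibitem{Cerpa} E. Cerpa, \emph{Exact controllability of a nonlinear Korteweg--de Vries equation on a critical spatial domain}, SIAM J. Control Optim. 46 (2007), 877--899.

\bibitem{CeCre} E. Cerpa and E. Cr\'epeau, \emph{Boundary controllability for the nonlinear Korteweg--de Vries equation on any critical domain}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009), 457--475.

\bibitem{Chapouly} M. Chapouly, \emph{Global controllability of a nonlinear Korteweg--de Vries equation}, Commun. Contemp. Math. 11 (2009), 495--521.

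\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, Amer. Math. Soc., 2007.

\bibitem{CoCre} J.-M. Coron and E. Cr\'epeau, \emph{Exact boundary controllability of a nonlinear KdV equation with critical lengths}, J. Eur. Math. Soc. 6 (2004), 367--398.

\bibitem{CKN} J.-M. Coron, A. Koenig and H.-M. Nguyen, \emph{On the small-time local controllability of a KdV system for critical lengths}, J. Eur. Math. Soc. 26 (2024), 1193--1253.

\bibitem{FL} A. S. Fokas and J. Lenells, \emph{Explicit soliton asymptotics for the Korteweg--de Vries equation on the half-line}, Nonlinearity 23 (2010), 937--976.

\bibitem{GT} F. Gesztesy and G. Teschl, \emph{On the double commutation method}, Proc. Amer. Math. Soc. 124 (1996), 1831--1840.

\bibitem{Graves} L. M. Graves, \emph{Some mapping theorems}, Duke Math. J. 17 (1950), 111--114.

\bibitem{Ign} M. Yu. Ignatyev, \emph{On solutions of the integrable boundary value problem for KdV equation on the semi-axis}, Math. Phys. Anal. Geom. 16 (2013), 19--47.

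\bibitem{KK} I. S. Kac and M. G. Krein, \emph{On the spectral functions of the string}, Amer. Math. Soc. Transl. (2) 103 (1974), 19--102.

\bibitem{KdV} D. J. Korteweg and G. de Vries, \emph{On the change of form of long waves advancing in a rectangular canal, and on a new type of long stationary waves}, Philos. Mag. 39 (1895), 422--443.

\bibitem{KW} S. Kotani and S. Watanabe, \emph{Krein's spectral theory of strings and generalized diffusion processes}, Lecture Notes in Math. 923, Springer, 1982, 235--259.

\bibitem{Mar} V. A. Marchenko, \emph{Sturm--Liouville Operators and Applications}, Birkh\"auser, 1986.

\bibitem{NX} J. Niu and S. Xiang, \emph{Small-time local controllability of a KdV system for all critical lengths}, arXiv:2501.13640.

\bibitem{Rosier} L. Rosier, \emph{Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain}, ESAIM Control Optim. Calc. Var. 2 (1997), 33--55.

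\bibitem{Ry1} A. Rybkin, \emph{On the evolution of a reflection coefficient under the Korteweg--de Vries flow}, J. Math. Phys. 49 (2008), 072701.

\bibitem{Ry2} A. Rybkin, \emph{The Hirota $\tau$-function and well-posedness of the KdV equation with an arbitrary step-like initial profile decaying on the right half line}, Nonlinearity 24 (2011), 2953--2990.

\bibitem{SS} J.-C. Saut and B. Scheurer, \emph{Unique continuation for some evolution equations}, J. Differential Equations 66 (1987), 118--139.

\bibitem{Teschl} G. Teschl, \emph{Mathematical Methods in Quantum Mechanics}, 2nd ed., Amer. Math. Soc., 2014.

\bibitem{Treves} F. Treves, \emph{Linear Partial Differential Equations with Constant Coefficients}, Gordon and Breach, 1966.

\bibitem{Ts} Y. Tsutsumi, \emph{The Cauchy problem for the Korteweg--de Vries equation with measures as initial data}, SIAM J. Math. Anal. 20 (1989), 582--588.

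\bibitem{ZL} Y. Zhuo and Z. Liu, \emph{Obstructions to local null controllability of the KdV equation at all critical lengths}, arXiv:2612.11055.

\end{thebibliography}

\end{document}
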